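# Agnostic Adaptive Automata Learning on Random Walks, with Sample Complexity Logarithmic in the References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive automata learning reuses reference models to reduce the number of inputs sent to a black-box system. We prove a guarantee for this reuse that holds for every deterministic, resettable system, however far it is from the references. We measure a model by its matching degree: the fraction of outputs it predicts correctly on uniformly random input words of length $m$. Given references with $o$ states, our learner comes within $\varepsilon$ of the best machine obtainable from copies of the references by editing $d$ transitions. For a fixed output alphabet and confidence, it sends $\mathrm{poly}(d,m,1/\varepsilon)\cdot\log o$ inputs. It runs in polynomial time and poses no equivalence queries. The references may even be infinite-state programs with comparable states, in which case $o$ counts the states at which they may be entered. The result is an efficiently computable predictor. For finite references, a second learner returns a Mealy machine whose error is at most $2m+1$ times the optimum, plus $\varepsilon$.

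## 1 Introduction

*Active automata learning* (AAL) builds a state machine for a system under learning (SUL) by experimenting on it. Algorithms such as $L^*$ [1] and $L^\#$ [20] combine output queries with equivalence queries, and the latter must be approximated by testing. The total number of inputs sent to the SUL is the *sample complexity*. Without prior knowledge, it grows at least linearly with the number of states.

*Adaptive* AAL [12] supplies the learner with *reference models*, for instance earlier versions of the SUL. Kruger, Junges and Rot [15] introduced *approximate state matching*, which pairs a state of the SUL with the reference state that has the highest *matching degree*. Their algorithm $AL^\#$ can draw on several references, and saves up to two orders of magnitude in experiments. Its general query bound, however, grows quadratically with the references and does not improve when they resemble the SUL. The authors also observe that approximate matches can mislead the learner. They ask which threshold a match should pass, how to recognise the useful parts of references, and how to reuse other forms of knowledge.

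We study these questions for the task of predicting outputs on random walks. Suppose that an expert, who knows the SUL completely, may copy the references, edit $d$ transitions and choose an initial state. We call the result a *$d$-patchwork*. Can a learner do as well as the expert, while paying for the edits and hardly at all for the references? The question is *agnostic* [14]: the SUL need not be a patchwork, or even have finitely many states.

A few random walks suffice to rank all patchworks, but there are $o^{\Omega(d)}$ of them for references with $o$ states. The difficulty is to obtain few inputs and polynomial time together.

*Contributions.* All results concern uniformly random words of length $m$, unless stated otherwise.

1. We give a polynomial-time learner whose matching degree is within $\varepsilon$ of that of the best $d$-patchwork (Theorem 6.2). Its sample complexity is polynomial in $d$, $m$ and $1/\varepsilon$, and logarithmic in $o$. Its queries can be posed before the references are known, given only a bound on $o$. It returns a predictor, which need not be a small Mealy machine.
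2. The same holds for any library of programs that signal when they finish. The learner competes with the best wiring of a bounded number of them, at a sample cost logarithmic in the size of the library (Theorem 6.1).
3. For finite references, a learner with bounds of the same form returns a Mealy machine, losing a factor $2m+1$ in the error (Theorem 7.1).
4. In the worst case, $\Omega(d\log o)$ queries are needed. Moreover, extending the first result to edits that change whole sets of transitions would solve agnostic learning of disjunctions under arbitrary distributions (Sec. 8).

The first result extends to inputs from a given finite-state source (Corollary 6.3). Our polynomials have high degree, so the savings are asymptotic. We report no experiments.

*Related work.* The adaptive learners of [6,7,12,15] reuse access sequences or separating sequences. Later work treats error outputs [16], growing sets of references [17] and rewriting rules as advice [8]. These methods aim at an exact model and rely on equivalence queries or conformance tests. Theory revision [10] asks for query bounds polynomial in the number of changes and polylogarithmic in the size of the initial theory. It also uses equivalence queries, and assumes that the changes explain the target exactly.

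The closest technique is the agnostic learner for matrix product states of Bakshi et al. [2, Theorem 1.5], which builds on [5]; see also [4,19]. It sweeps through the positions and keeps a small subspace at each. We borrow this sweep. Its cost is polynomial in the bond dimension, the analogue of the number of states, so on its own it does not exploit references. Our contribution is to make the sweep compete with machines that have arbitrarily many states.

We use three further known ideas. Pairs of queries with a common part estimate squared correlations [9,18]. A subspace can be grown greedily from its worst-approximated candidate [3]. Our final update loop follows agnostic boosting [13] and loss outcome indistinguishability [11]. We prove the versions that we need.

## 2 Overview

We use one example to show why matching single states is not enough, and what replaces it.

*Example.* Take binary inputs and outputs. For $b\colon\{0,1\}^h\to\{0,1\}$, the *checker* $\mathcal T_b$ of depth $h$ reads a word $u$ of length $h$ while outputting $0$. It then stays in one of two sinks and outputs $b(u)$ forever. As a tree with two sinks, it has $2^h+1$ states.

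Let the references be checkers for many balanced functions. The SUL runs $r\ge2$ of them in succession while outputting $0$, and then outputs the parity of their verdicts forever. This is a patchwork with $8r$ edits: use two copies of each checker to remember the parity so far, and redirect the transitions of their sinks. The real SUL may also deviate from this description on an arbitrary set of words.

*Limits of state matching.* Compare the initial state of this patchwork with any reference state. In the final phase, their outputs agree with probability exactly $1/2$. The matching degree therefore does not reveal which checker comes first. We can work backwards from the last checker, but committing to one match per stage lets the deviations of the SUL do damage at every stage.

*Cutting.* An edit matters only if a random walk is likely to reach it. Few transitions are likely to be reached from a given reference state, and simulation finds them without using the SUL. We cut the references at these transitions. The resulting *blocks* may be huge, but they have few exits. In the example, the sinks are cut open and most of each tree stays inside a block.

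*Linear state matching.* For each remaining word length, we keep a small linear space of behaviours in place of a single match. Candidates consist of a block followed by behaviours kept for shorter lengths. A candidate is promoted when the part of it outside the current space correlates with the states of the SUL. The number of promotions is bounded independently of the number of blocks. Since the exits of a block are disjoint events, approximation errors only add up along a word.

*Outline.* Sec. 3 gives definitions. Sec. 4 cuts the references and Sec. 5 develops linear state matching. Sec. 6 combines them into the learner. Sec. 7 learns Mealy machines, and Sec. 8 gives limits. The proofs are in the appendices.

## 3 Preliminaries

Fix finite sets $I$ of inputs and $O$ of outputs. A *behaviour* is a function $F\colon I^+\to O$. A state of a Mealy machine defines the behaviour that maps a word to the last output produced on it.

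The SUL is an arbitrary behaviour $\mathcal S$. An *output query* (OQ) for $w$ costs $|w|$ inputs and returns $\mathcal S$ on all nonempty prefixes of $w$. A *predictor* is a program that computes a behaviour on words of length at most $m$. Random words are uniform among the words of their length.

**Definition 3.1.** The *matching degree* and the *error* of behaviours $F,F'$ are
$$\mathsf{mdeg}_m(F,F')=\frac1m\sum_{t=1}^m\Pr_{w\in I^t}[F(w)=F'(w)],\qquad \mathsf{err}_m=1-\mathsf{mdeg}_m .$$

This is a random-walk version of the matching degree of [15], which counts agreements in an observation tree.

We combine the references by disjoint union into one complete Mealy machine $\mathcal R$, with states $Q$, transition function $\delta$ and output function $\lambda$. Missing inputs can be completed by self-loops. A *transition* is a pair in $Q\times I$.

We are also given a finite set $E\subseteq Q$ of *entry states*, and we put $o=|E|$. For finite references, take $E=Q$. In general $Q$ may be infinite, provided that we can compute $\delta$ and $\lambda$ and test states for equality.

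**Definition 3.2.** A *$d$-patchwork* is a Mealy machine with states $Q\times\mathbb N$ and an initial state in $E\times\mathbb N$. On input $i$, state $(q,\kappa)$ outputs $\lambda(q,i)$ and moves to $(\delta(q,i),\kappa)$, except at up to $d$ transitions, the *edits*. An edit has an arbitrary output and an arbitrary target in $E\times\mathbb N$.

The second component names a copy of $\mathcal R$. Changing the initial state costs no edit. Diverting a transition, changing an output, or attaching one copy to another costs one edit. If a one-state machine is among the references, adding a state costs at most $|I|+1$ edits.

Throughout, $d,m\ge1$, the accuracy is $\varepsilon\in(0,1)$, and the failure probability is $\zeta\in(0,1)$. Running times charge unit cost for real arithmetic, square roots, random choices, operations on reference states, and evaluations of the blocks defined next.

## 4 Cutting References into Blocks

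We first describe a general form of prior knowledge. We then reduce references to it.

**Definition 4.1.** A *block* with $e$ exits is a function $B\colon I^+\to O\uplus\{1,\dots,e\}$. It *exits on $z$ at $j$ through $c$* if $j$ is the least index with $B(z_1\cdots z_j)\notin O$, and this value is $c$. A *library* is a finite set of blocks.

**Definition 4.2.** A *wiring* $W$ over a library has a finite set of *junctions*, one of which, $v_0$, is initial. Each junction $v$ has a block $B_v$, an output $\mathsf{out}(v)$, and a junction $\mathsf{next}(v,c)$ for each exit $c$. Define
$$W_v(z)=\begin{cases}\mathsf{out}(v)&\text{if $z$ is empty},\\ W_{\mathsf{next}(v,c)}(z_{>j})&\text{if $B_v$ exits on $z$ at $j$ through $c$},\\ B_v(z)&\text{otherwise,}\end{cases}$$
where $z_{>j}$ is $z$ without its first $j$ letters. The behaviour of $W$ is $W_{v_0}$.

A subroutine with return codes is a block. So is a logged trace, which replays its outputs and exits when it ends or when the input deviates from it. A reference is not directly a block, because we do not know where it will be edited.

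**Rule (C): Cutting.** Put $\theta=\varepsilon/(md)$, $T=\lceil\theta^{-1}\ln(d(d+1)/\zeta)\rceil$ and $e=Tm$. For each $p\in E$, simulate $T$ random words of length $m$ in $\mathcal R$ from $p$. Let $X_p$ list the transitions taken, without repetition.

Let $q$ be $p$ or the target of a transition in $X_p$, and define a block $B_{p,q}$ as follows. On $z$, run $\mathcal R$ from $q$. If the last transition is the $c$-th element of $X_p$, return $c$. Otherwise return its output.

The library has at most $o(e+1)$ blocks. The number $e$ of exits does not depend on $\mathcal R$.

**Lemma 4.3.** *Fix a $d$-patchwork $\mathcal M$. With probability at least $1-\zeta$, the library of Rule (C) has a wiring $W$ with at most $(d+1)(e+1)$ junctions and $\mathsf{err}_m(\mathcal M,W)\le\varepsilon$.*

## 5 Linear State Matching

In this section we fix a library of $N$ blocks with $e\ge1$ exits, and a bound $n$ on the number of junctions. We consider only the last output on words of length $m$. The parameters are
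$$\tau=\frac{\varepsilon}{24(m+1)\sqrt n},\qquad D=\Big\lceil\frac2{\tau^2}\Big\rceil,\qquad L=\frac{\sqrt D}{\tau},$$
$$s=1+meD,\qquad \gamma=\frac1{3(m+1)(me+1)},\qquad \xi=\frac{\gamma\tau^2}{2Ds}.$$
None of them depends on $N$.

### 5.1 Matching as an Inner Product

For $u,u'\colon I^\ell\to\mathbb R^O$, put $\langle u,u'\rangle=\mathbb E_z[u(z)\cdot u'(z)]$ and $\|u\|^2=\langle u,u\rangle$. Euclidean norms are written $\|\cdot\|_2$. Let $[y]$ be the unit vector of an output $y$, and put $[F](z)=[F(z)]$. Then $\langle[F],[F']\rangle$ is the probability that $F$ and $F'$ agree on $I^\ell$.

Fix a function $f\colon I^m\to\mathbb R^O$ with $\|f(w)\|_2\le1$ for all $w$, such that $f(w)$ can be computed in polynomial time from the OQ $w$. For $x\in I^{m-\ell}$, put $f_x(z)=f(xz)$. On functions $u\colon I^\ell\to\mathbb R^O$, define the seminorm
$$|u|_f=\big(\mathbb E_x\langle f_x,u\rangle^2\big)^{1/2}.$$
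For $f=[\mathcal S]$, it measures how well $u$ matches the SUL after a random access sequence.

A *fork* is a pair of OQs $xz$ and $xz'$, with $x\in I^{m-\ell}$ and $z,z'\in I^\ell$ independent and uniform.

### 5.2 Compressing the Candidates

Suppose we have *generators* $\varphi_1,\dots,\varphi_J\colon I^\ell\to\mathbb R^O$ with $\|\varphi_j(z)\|_2\le L$ for all $z$. They are partitioned into *groups* of size at most $s$. A *candidate* is a vector $a\in\mathbb R^J$ supported on one group.

Write $\Phi a=\sum_j a_j\varphi_j$, and write $A[a]=a^\top Aa$ for a matrix $A$. Define
$$G_{jj'}=\langle\varphi_j,\varphi_{j'}\rangle,\qquad C_{jj'}=\mathbb E_{x,z,z'}\big[(f(xz)\cdot\varphi_j(z))\,(f(xz')\cdot\varphi_{j'}(z'))\big].$$
Then $G[a]=\|\Phi a\|^2$ and $C[a]=|\Phi a|_f^2$. We apply three rules in order.

**Rule (E): Estimation.** From random words, compute a symmetric estimate $\hat G$ of $G$ with entrywise error $\gamma/J$. This needs no OQs. From one batch of forks, compute a symmetric estimate $\hat C$ of $C$ with entrywise error $\xi$. Put $K=\hat G+2\gamma\,\mathrm{Id}$, and equip $\mathbb R^J$ with the inner product defined by $K$.

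**Rule (LP): Linear promotion.** Maintain a $K$-orthonormal list $b_1,b_2,\dots$, initially empty. Let $P$ be the $K$-orthogonal projection onto its span. While some candidate $a$ satisfies
$$\hat C[a-Pa]>\tau^2K[a],\tag{1}$$
append $a-Pa$, scaled to have $K$-norm one.

**Rule (T): Truncation.** Call $z$ *bad* if $\sum_i\|(\Phi b_i)(z)\|_2^2>L^2$. Return the *features* $u_i$, where $u_i$ is zero on bad words and equals $\Phi b_i$ elsewhere.

Condition (1) is our threshold for accepting a match. It applies only to what a candidate adds to the earlier promotions. Truncation keeps later estimates accurate.

**Lemma 5.1.** *The three rules take polynomial time and $\mathcal O(L^4\xi^{-2}\log(2J/\zeta))$ forks. With probability at least $1-\zeta$, they return at most $D$ features such that:*

- *(a) $\|u_i(z)\|_2\le L$ for all $i$ and $z$;*
- *(b) $\|\sum_i\alpha_iu_i\|\le\|\alpha\|_2$ for every coefficient vector $\alpha$;*
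- *(c) for every candidate $a$, with $\nu=(\|\Phi a\|^2+3\gamma\|a\|_2^2)^{1/2}$, there is an $\alpha$ with $\|\alpha\|_2\le\nu$ and $|\Phi a-\sum_i\alpha_iu_i|_f\le3\tau\nu$.*

### 5.3 The Sweep

We compute features $u_{\ell,i}$ for $\ell=0,1,\dots,m$ by Lemma 5.1, with fresh samples at each level. At level $0$, the generators are the vectors $[y]$ for $y\in O$, each in its own group. At level $\ell\ge1$, each block $B$ contributes one group, consisting of
$$\varphi_B(z)=\begin{cases}[B(z)]&\text{if $B$ does not exit on $z$},\\0&\text{otherwise,}\end{cases}$$
$$\varphi_{B,j,c,i}(z)=\begin{cases}u_{\ell-j,i}(z_{>j})&\text{if $B$ exits on $z$ at $j$ through $c$},\\0&\text{otherwise,}\end{cases}$$
for all $1\le j\le\ell$, all exits $c$ and all features $i$ of level $\ell-j$. A group has at most $s$ members, and they are bounded by $L$.

**Lemma 5.2.** *Suppose (a)–(c) hold at every level. For every wiring $W$ with at most $n$ junctions, there is an $\alpha$ with $\|\alpha\|_2\le2$ and*
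$$\Big|\langle f,[W]\rangle-\sum_i\alpha_i\langle f,u_{m,i}\rangle\Big|\le\varepsilon/4 .$$

Thus, if any wiring correlates well with $f$, one of at most $D$ known features correlates noticeably with $f$.

## 6 The Adaptive Learner

For words of length $m$, the learner maintains a score $\psi\colon I^m\to\mathbb R^O$ with values in the unit ball. Initially $\psi=0$. Its prediction $\mathcal H(w)$ is the output with the highest score, with ties broken by a fixed order. Put $\eta=\varepsilon/(36\sqrt D)$.

**Rule (U): Update.** Run the sweep for $f=([\mathcal S]-\psi)/2$. Using fresh random words, estimate $\langle f,u\rangle$ within $\eta$ for $u=[\mathcal H]$ and for each feature $u=u_{m,i}$. If all estimates have absolute value at most $2\eta$, stop.

Otherwise, choose a $u$ whose estimate is larger in absolute value, and let $\sigma$ be the sign of that estimate. Replace $\psi$ by the pointwise projection of $\psi+2\eta\sigma u$ onto the unit ball.

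The learner repeats Rule (U) until it stops. It treats each length $t<m$ in the same way, with $t$ in place of $m$.

**Theorem 6.1.** *Let $\mathcal S$ be any behaviour, and let a library of $N$ blocks with $e$ exits be given. With probability at least $1-\zeta$, the learner returns a predictor $\mathcal H$ such that*
$$\mathsf{mdeg}_m(\mathcal S,\mathcal H)\ge\mathsf{mdeg}_m(\mathcal S,W)-\varepsilon$$
*for every wiring $W$ with at most $n$ junctions. It sends $\mathrm{poly}(n,e,m,1/\varepsilon)\cdot\log(2N|O|/\zeta)$ inputs, in OQs that can be drawn in advance without seeing the blocks. Learning and evaluating $\mathcal H$ take time polynomial in $n,e,m,1/\varepsilon,N,|O|$ and $\log(1/\zeta)$.*

Applying this to the library of Rule (C) gives the main result.

**Theorem 6.2.** *Let $\mathcal S$ be any behaviour, and let references with $o$ entry states be given. There is a learner that, with probability at least $1-\zeta$, returns a predictor $\mathcal H$ with*
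$$\mathsf{mdeg}_m(\mathcal S,\mathcal H)\ \ge\ \max_{\mathcal M\text{ a $d$-patchwork}}\mathsf{mdeg}_m(\mathcal S,\mathcal M)-\varepsilon .$$
*It uses only OQs, and sends*
$$\mathrm{poly}(d,m,1/\varepsilon,\log(1/\zeta))\cdot\log(2o|O|)$$
*inputs. The OQs can be drawn in advance and depend on the references only through $o$. Learning and evaluating $\mathcal H$ take time polynomial in $d,m,1/\varepsilon,\log(1/\zeta),o$ and $|O|$.*

Adding a misleading reference cannot lower the guaranteed matching degree, and affects the sample bound only through $\log o$. Conversely, if $\mathcal H$ has a low matching degree, then with high probability no $d$ edits turn the references into a good model.

Uniform inputs may be a poor description of how a system is used. A *usage model* is a finite Mealy machine $\mathcal G$ with output alphabet $I$. It turns uniformly random words over its own input alphabet into inputs for the SUL.

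**Corollary 6.3.** *Theorem 6.2 holds when the words in Definition 3.1 come from a given usage model $\mathcal G$. The predictor is then randomised, and the bounds are also polynomial in the number of transitions of $\mathcal G$.*

## 7 Learning a Mealy Machine

Some applications need a state machine. We obtain one by committing to matches, from the end of the word to its beginning.

We build *nodes* over the library of Rule (C). There is one trivial node of level $0$, which is kept. A node of level $\ell\ge1$ consists of a block and, for each $1\le j\le\ell$ and each exit $c$, an output and a kept node of level $\ell-j$. The node runs its block. On exiting at $j$ through $c$, it emits the chosen output and continues with the chosen node.

**Rule (NM): Node matching.** For $\ell=1,\dots,m$, draw $n_1$ words $x\in I^{m-\ell}$ and $n_2$ words $z\in I^\ell$, and pose all OQs $xz$. For each $x$, keep a node of level $\ell$ with the fewest disagreements with the outputs observed after $x$, breaking ties by a fixed order. Return the node kept at level $m$.

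The numbers $n_1$ and $n_2$ are fixed in App. D.

**Theorem 7.1.** *Let $\mathcal S$ be any behaviour, and let finite references with $o$ states be given. Within bounds of the same form as in Theorem 6.2, Rules (C) and (NM) return a Mealy machine $\mathcal H$ that, with probability at least $1-\zeta$, satisfies*
$$\mathsf{err}_m(\mathcal S,\mathcal H)\le(2m+1)\min_{\mathcal M\text{ a $d$-patchwork}}\mathsf{err}_m(\mathcal S,\mathcal M)+\varepsilon .$$

In particular, the error is at most $\varepsilon$ if the SUL is itself a $d$-patchwork. The machine $\mathcal H$ need not be a $d$-patchwork.

## 8 Limits

The checkers of Sec. 2 show that references are needed for a logarithmic bound, and that the logarithm cannot be removed.

**Proposition 8.1.** *Let $\varepsilon+\zeta<1/8$ and $m=2h$.*

1. *A learner without references that achieves error at most $\varepsilon$ with probability $1-\zeta$ on every checker of depth $h$ needs more than $2^{h-1}$ OQs in the worst case.*
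2. *Let $h=h_1+h_2$ with $h_1,h_2\ge1$ and $h_1\le2^{h_2}$, and let $d=2^{h_1}$. There are references with $\log o=\Theta(2^{h_2})$ for which the accuracy guarantee of Theorem 6.2 requires $\Omega(d\log o)$ OQs in the worst case.*

Rule (C) relies on an edit changing a single transition. Suppose instead that we are given $d$ sets of transitions. A *guarded edit* gives all transitions in one of these sets a common output and target. There are still few patchworks, but efficient learning meets a known obstacle.

**Proposition 8.2.** *Suppose Theorem 6.2 holds for guarded edits of finite references. Then a $\mathrm{poly}(d,1/\varepsilon)$-time algorithm, given random examples from any distribution on $\{0,1\}^d\times\{0,1\}$, predicts the label of a fresh example with error probability at most that of the best monotone disjunction, plus $\varepsilon$.*

Distribution-free agnostic learning of disjunctions would in turn give PAC learning of DNF formulas [14].

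## 9 Conclusion

On random walks, a polynomial-time learner can use references as well as the best patchwork with $d$ edits, at a sample cost logarithmic in their size. This requires neither equivalence queries nor any similarity between the SUL and the references. The same method handles subroutines and logs, since it only uses blocks with recognisable exits.

**Future work.** The degree of the polynomials must be reduced before the method can be practical. We do not know whether the factor $2m+1$ in Theorem 7.1 can be made constant in polynomial time. It is also open whether the number of OQs can be made polylogarithmic in $m$, which matters when walks are long enough to visit every reference state.

## A Proofs of Section 4

### Proof of Lemma 4.3

An *origin* is the start of $\mathcal M$ or one of its edits. Each origin $a$ has a target $(p_a,\kappa_a)$ with $p_a\in E$, and an output, which is arbitrary for the start. An edit $((q,\kappa),i)$ *lies over* the transition $(q,i)$ of $\mathcal R$.

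*The good event.* Call a transition *likely from $p$* if a random word of length $m$, run in $\mathcal R$ from $p$, takes it with probability at least $\theta$. Such a transition is absent from $X_p$ with probability at most $(1-\theta)^T\le\zeta/(d(d+1))$.

There are at most $d+1$ origins and $d$ edits. Hence, with probability at least $1-\zeta$, the following holds for every origin $a$: if an edit lies over a transition that is likely from $p_a$, then that transition is in $X_{p_a}$. Assume this from now on.

*The wiring.* For each origin $a$, we create the following junctions.

- Junction $(a,0)$ has block $B_{p_a,p_a}$ and the output of $a$.
- For the $c$-th element $(q,i)$ of $X_{p_a}$, junction $(a,c)$ has block $B_{p_a,\delta(q,i)}$ and output $\lambda(q,i)$.

Consider exit $c$ of any junction $(a,\cdot)$, and let $(q,i)$ be the $c$-th element of $X_{p_a}$. If $((q,\kappa_a),i)$ is an edit $a'$, the exit leads to $(a',0)$. Otherwise it leads to $(a,c)$. Unused exits are wired arbitrarily. The initial junction is $(\text{start},0)$. There are at most $(d+1)(e+1)$ junctions.

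*Agreement.* A run of $\mathcal M$ has a *miss* when it takes an edit lying over a transition outside $X_{p_a}$, where $a$ is the previous origin in the run. Before the first miss, the following invariant holds. If $a$ is the latest origin and $\mathcal M$ is in $(q,\kappa_a)$, then $W$ is executing the block of a junction $(a,\cdot)$, and that block's run of $\mathcal R$ is in $q$.

Indeed, a step that is not a miss is of one of three kinds:

- it is unedited and outside $X_{p_a}$, and the block performs it;
- it is unedited and in $X_{p_a}$, and $W$ enters the corresponding junction $(a,c)$;
- it is an edit $a'$ over an element of $X_{p_a}$, and $W$ enters $(a',0)$.

In each case the invariant is preserved and the outputs agree.

Condition on a prefix of length $t<m$ at whose end origin $a$ occurs. The remaining inputs are uniform, and $\mathcal M$ follows $\mathcal R$ from $p_a$ until its next edit. That edit is a miss only if the run of $\mathcal R$ takes one of at most $d$ transitions that are not likely from $p_a$. This has probability at most $d\theta$. Summing over $t$, a miss occurs with probability at most $md\theta=\varepsilon$. ∎

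## B Proofs of Section 5

### Proof of Lemma 5.1

*Estimates.* Each entry of $G$ and of $C$ is the mean of a random variable bounded in absolute value by $L^2$. Apply Hoeffding's inequality and a union bound over the entries. With probability at least $1-\zeta$, the stated number of forks gives the accuracy required of $\hat C$, and $\mathcal O(L^4J^2\gamma^{-2}\log(2J/\zeta))$ random words give the accuracy required of $\hat G$. Assume both.

The operator norm of $\hat G-G$ is at most $\gamma$. So for all $b\in\mathbb R^J$,
$$\|\Phi b\|^2+\gamma\|b\|_2^2\ \le\ K[b]\ \le\ \|\Phi b\|^2+3\gamma\|b\|_2^2 .\tag{2}$$
In particular $K$ is positive definite. If $b$ is supported on at most $D$ groups, then
$$\big|\hat C[b]-C[b]\big|\le\xi\|b\|_1^2\le\xi Ds\|b\|_2^2\le\frac{\xi Ds}{\gamma}K[b]=\frac{\tau^2}2K[b].\tag{3}$$

*Number of promotions.* By induction, $b_1,\dots,b_i$ are jointly supported on at most $i$ groups. Since $K[a-Pa]\le K[a]$, condition (1) gives $\hat C[b_i]>\tau^2$. By (3), $C[b_i]>\tau^2/2$ for $i\le D$.

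By (2) and $K$-orthonormality,
$$\Big\|\sum_i\alpha_i\Phi b_i\Big\|\le\|\alpha\|_2\quad\text{for all }\alpha.\tag{4}$$
The adjoint of the map in (4) is also a contraction. Therefore
$$\sum_iC[b_i]=\mathbb E_x\sum_i\langle f_x,\Phi b_i\rangle^2\le\mathbb E_x\|f_x\|^2\le1 .$$
After $D$ promotions this sum would exceed $D\tau^2/2\ge1$. So there are fewer than $D$ promotions.

For each group, (1) asks whether an explicit quadratic form takes a positive value. Symmetric Gaussian elimination decides this, and finds a witness, in polynomial time. To bound the time when the estimates are inaccurate, we abort if $K$ is not positive definite or if $D$ promotions occur.

*Properties (a) and (b).* Property (a) holds by truncation. Property (b) follows from (4), because truncation sets all features to zero on the same set.

*Property (c).* Let $a$ be a candidate, and write $Pa=\sum_i\alpha_ib_i$ for the final projection $P$. By (2), $\|\alpha\|_2^2=K[Pa]\le K[a]\le\nu^2$.

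The vector $a-Pa$ is supported on at most $D$ groups, and (1) fails for $a$. By (3),
$$|\Phi a-\Phi Pa|_f^2=C[a-Pa]\le\tfrac32\tau^2K[a]\le(2\tau\nu)^2 .$$

By (4), each $\Phi b_i$ has norm at most one. Markov's inequality shows that a word is bad with probability at most $D/L^2=\tau^2$. The function $\Phi Pa-\sum_i\alpha_iu_i$ vanishes outside the bad words and has norm at most $\nu$. Since $\|f_x(z)\|_2\le1$, Cauchy–Schwarz bounds its inner product with each $f_x$ by $\tau\nu$ in absolute value. The triangle inequality now gives (c). ∎

### Proof of Lemma 5.2

Let $g_{\ell,v}$ be $[W_v]$ restricted to $I^\ell$. By induction on $\ell$, we define a candidate $a_{\ell,v}$ of level $\ell$. We let $\alpha_{\ell,v}$ be the vector that (c) provides for it, and put
$$h_{\ell,v}=\sum_i(\alpha_{\ell,v})_i\,u_{\ell,i},\qquad r_{\ell,v}=\Phi a_{\ell,v}-h_{\ell,v}.$$

The candidate $a_{0,v}$ selects the generator $[\mathsf{out}(v)]$. For $\ell\ge1$, the candidate $a_{\ell,v}$ lies in the group of $B=B_v$. It has coefficient $1$ at $\varphi_B$, and coefficient $(\alpha_{\ell-j,\mathsf{next}(v,c)})_i$ at $\varphi_{B,j,c,i}$. Thus
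$$(\Phi a_{\ell,v})(z)=\begin{cases}h_{\ell-j,\mathsf{next}(v,c)}(z_{>j})&\text{if $B$ exits on $z$ at $j$ through $c$},\\ g_{\ell,v}(z)&\text{if $B$ does not exit on $z$.}\end{cases}\tag{5}$$

*The norms stay bounded.* Let $\nu_{\ell,v}$ be the number $\nu$ in (c) for $a_{\ell,v}$, and put $\rho_\ell=(1+\frac1{m+1})^{\ell+1}$. We claim that $\nu_{\ell,v}^2\le\rho_\ell$. At level $0$, we have $\nu_{0,v}^2=1+3\gamma\le\rho_0$.

Let $\ell\ge1$. By induction, (b) and (c), every lower level $\ell'$ satisfies $\|h_{\ell',v'}\|^2\le\|\alpha_{\ell',v'}\|_2^2\le\rho_{\ell-1}$ for all $v'$. The cases in (5) partition $I^\ell$, and exiting at $j$ through $c$ is independent of $z_{>j}$. So $\|\Phi a_{\ell,v}\|^2$ is a convex combination of $1$ and of numbers $\|h_{\ell',v'}\|^2$, and is at most $\rho_{\ell-1}$. Also $\|a_{\ell,v}\|_2^2\le(me+1)\rho_{\ell-1}$. Hence
$$\nu_{\ell,v}^2\le\rho_{\ell-1}\big(1+3\gamma(me+1)\big)=\rho_\ell .$$
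As $\rho_m<4$, we obtain $\|\alpha_{\ell,v}\|_2\le2$ and $|r_{\ell,v}|_f\le6\tau$ for all $\ell$ and $v$.

*The errors add up.* By (5), if $B_v$ exits on $z$ at $j$ through $c$, then, with $v'=\mathsf{next}(v,c)$,
$$(g_{\ell,v}-h_{\ell,v})(z)=r_{\ell,v}(z)+(g_{\ell-j,v'}-h_{\ell-j,v'})(z_{>j}).$$
If it does not exit, or if $\ell=0$, the last term is absent.

Let $\chi_v(x)$ indicate that $W$ enters junction $v$ exactly at the end of $x$. It enters $v_0$ at the end of the empty word. Unrolling the identity gives, for $w\in I^m$,
$$(g_{m,v_0}-h_{m,v_0})(w)=\sum_{\ell=0}^m\sum_v\chi_v(w_1\cdots w_{m-\ell})\;r_{\ell,v}(w_{>m-\ell}).$$

Put $\pi_{\ell,v}=\mathbb E_{x\in I^{m-\ell}}\chi_v(x)$. Every block reads an input before it exits, so $\sum_v\pi_{\ell,v}\le1$. Two applications of Cauchy–Schwarz give
$$|\langle f,g_{m,v_0}-h_{m,v_0}\rangle|\le\sum_{\ell,v}\big|\mathbb E_x[\chi_v(x)\langle f_x,r_{\ell,v}\rangle]\big|\le\sum_{\ell,v}\sqrt{\pi_{\ell,v}}\;|r_{\ell,v}|_f\le6\tau(m+1)\sqrt n=\frac\varepsilon4 .$$
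Take $\alpha=\alpha_{m,v_0}$. ∎

## C Proofs of Section 6

### Proof of Theorem 6.1

Consider length $m$, and suppose for now that all sweeps and estimates succeed. Both $[\mathcal S]$ and $\psi$ take values in the unit ball, so $\|f(w)\|_2\le1$, as Sec. 5 requires.

*Termination.* In an update, $\sigma\langle f,u\rangle\ge\eta$ and $\|u\|\le1$. Projection onto the unit ball does not increase the distance to $[\mathcal S(w)]$. So the new score $\psi'$ satisfies
$$\|[\mathcal S]-\psi'\|^2\le\|2f-2\eta\sigma u\|^2\le\|[\mathcal S]-\psi\|^2-8\eta^2+4\eta^2 .$$
The squared distance starts at $1$, so there are at most $1/(4\eta^2)$ updates.

*Accuracy.* When the learner stops, $|\langle f,u\rangle|\le3\eta$ for every tested $u$. Let $W$ have at most $n$ junctions. Lemma 5.2 and $\|\alpha\|_1\le2\sqrt D$ give $\langle f,[W]\rangle\le\varepsilon/4+6\sqrt D\eta$. Since $\mathcal H$ maximises the score pointwise, $\langle\psi,[W]-[\mathcal H]\rangle\le0$. Using $[\mathcal S]=\psi+2f$,
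$$\Pr[W(w)=\mathcal S(w)]-\Pr[\mathcal H(w)=\mathcal S(w)]\le2\langle f,[W]\rangle-2\langle f,[\mathcal H]\rangle\le\frac\varepsilon2+12\sqrt D\eta+6\eta\le\varepsilon .$$
The same holds for every length $t\le m$. Averaging over $t$ gives the claim on matching degrees.

*Resources.* We abort if the bound on the updates is exceeded. Over all lengths, there are $\mathcal O(m^2/\eta^2)$ applications of Lemma 5.1 and batches of estimates. Each uses fresh samples. Dividing $\zeta$ equally among them makes all of them succeed with probability at least $1-\zeta$.

The number of generators is at most $\max(Ns,|O|)$. The estimates in Rule (U) concern at most $D+1$ random variables bounded by $L$, so Hoeffding's inequality applies. Together with Lemma 5.1, this gives the bound on inputs. All OQs are uniform words or forks, and their numbers and lengths can be fixed from the parameters.

To evaluate the features of a sweep on $w$, evaluate level $\ell$ on the suffix of $w$ of length $\ell$, for $\ell=0,\dots,m$ in turn. Each level needs only block evaluations and values already computed. To evaluate $\psi(w)$ and $\mathcal H(w)$, replay the updates on $w$. All of this takes polynomial time. ∎

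### Proof of Theorem 6.2

The matching degree takes finitely many values, so an optimal $d$-patchwork $\mathcal M$ exists. Apply Rule (C) with $\varepsilon/2$ and $\zeta/2$. Then
$$e=\mathcal O\big(dm^2\varepsilon^{-1}\log(2d/\zeta)\big),\qquad N\le o(e+1).$$
By Lemma 4.3, with probability at least $1-\zeta/2$, some wiring $W$ with at most $n=(d+1)(e+1)$ junctions satisfies $\mathsf{mdeg}_m(\mathcal S,W)\ge\mathsf{mdeg}_m(\mathcal S,\mathcal M)-\varepsilon/2$. Now apply Theorem 6.1 with $\varepsilon/2$ and $\zeta/2$, using $o(e+1)$ as the bound on $N$. Rule (C) poses no OQs. ∎

### Proof of Corollary 6.3

Feed the outputs of $\mathcal G$ into $\mathcal S$ and into $\mathcal R$. This gives a behaviour $\mathcal S'$ and a reference $\mathcal R'$ over the inputs of $\mathcal G$. An OQ to $\mathcal S'$ is one OQ of the same length to $\mathcal S$.

As entry states of $\mathcal R'$, take all pairs of an entry state of $\mathcal R$ and a state of $\mathcal G$. Composing a patchwork of $\mathcal R$ with $\mathcal G$ gives a patchwork of $\mathcal R'$, in which each edit becomes at most one edit per transition of $\mathcal G$. Apply Theorem 6.2 to obtain a predictor $\mathcal H'$.

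To predict on $w$, draw a uniform word $w'$ among those that $\mathcal G$ translates to $w$, and return $\mathcal H'(w')$. Counting paths in $\mathcal G$ does this in polynomial time. If $w$ comes from the usage model, then $w'$ is uniform and $\mathcal S'(w')=\mathcal S(w)$. So the matching degree is preserved. ∎

## D Proofs of Section 7

### Proof of Theorem 7.1

Apply Rule (C) with accuracy $\varepsilon/(4m+2)$ and failure probability $\zeta/3$. Let $W$ be the wiring that Lemma 4.3 gives for an optimal patchwork, with at most $n=(d+1)(e+1)$ junctions. It suffices to prove
$$\mathsf{err}_m(\mathcal S,\mathcal H)\le(2m+1)\,\mathsf{err}_m(\mathcal S,W)+\varepsilon/2 .\tag{6}$$

Put $\Delta_\ell=\ell\cdot\mathsf{err}_\ell$ and $\Delta_0=0$. These are pseudometrics with values in $[0,m]$. Write $\mathcal S_x(z)=\mathcal S(xz)$, and let $\chi_v$ and $\pi_{\ell,v}$ be as in the proof of Lemma 5.2. Let $\mu_{\ell,v}$ be the mean of $\Delta_\ell(\mathcal S_x,W_v)$ over the $x\in I^{m-\ell}$ with $\chi_v(x)=1$, or $0$ if there are none. For each $\ell$,
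$$\sum_v\pi_{\ell,v}\,\mu_{\ell,v}\le\Delta_m(\mathcal S,W).\tag{7}$$

*Samples.* Put $\beta=\varepsilon/16$ and $\pi_0=\varepsilon/(4mn)$. For $\ell\ge1$, call $(\ell,v)$ *frequent* if $\pi_{\ell,v}\ge\pi_0$. For a frequent pair, Markov's inequality shows that a random $x$ satisfies
$$\Delta_\ell(\mathcal S_x,W_v)\le\mu_{\ell,v}+\beta\tag{8}$$
with probability at least $\pi_0\beta/(m+1)$. Take $n_1=\lceil(m+1)(\pi_0\beta)^{-1}\ln(3mn/\zeta)\rceil$. With probability at least $1-\zeta/3$, such an $x$ is drawn for every frequent pair.

Given the lower levels, there are at most $N(|O|n_1)^{me}$ possible nodes of level $\ell$. By Hoeffding's inequality, we can take
$$n_2=\mathcal O\Big(m^2\beta^{-2}\big(\log(Nmn_1/\zeta)+me\log(|O|n_1)\big)\Big)$$
so that, with probability at least $1-\zeta/3$, the empirical distance between every possible node and every drawn $\mathcal S_x$ is within $\beta$ of $\Delta_\ell$, at all levels. Assume both events.

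*Error.* Let $\omega_{\ell,v}$ be the distance from $W_v$ to the nearest kept node of level $\ell$. Let $F^\circ$ be the node with block $B_v$ that, for each $(j,c)$, uses the output of $\mathsf{next}(v,c)$ and the kept node nearest to $W_{\mathsf{next}(v,c)}$. Then
$$\Delta_\ell(F^\circ,W_v)=\sum_{j,c}\Pr[B_v\text{ exits at $j$ through $c$}]\;\omega_{\ell-j,\mathsf{next}(v,c)} .$$

Suppose $(\ell,v)$ is frequent, and let $F$ be the node kept for an $x$ satisfying (8). Then $\Delta_\ell(F,\mathcal S_x)\le\Delta_\ell(F^\circ,\mathcal S_x)+2\beta$. Using (8) twice gives
$$\omega_{\ell,v}\le\Delta_\ell(F^\circ,W_v)+2\mu_{\ell,v}+4\beta .$$
For the other pairs, we use the trivial bound $\omega_{\ell,v}\le\Delta_\ell(F^\circ,W_v)+m$.

Unroll these inequalities from $(m,v_0)$. The additive term of $(\ell,v)$ receives weight $\pi_{\ell,v}$. By (7),
$$\omega_{m,v_0}\le2m\,\Delta_m(\mathcal S,W)+4m\beta+m^2n\pi_0=2m\,\Delta_m(\mathcal S,W)+m\varepsilon/2 .$$
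At level $m$ all prefixes are empty, so $\mathcal H$ is the only kept node. Adding $\Delta_m(\mathcal S,W)$ and dividing by $m$ gives (6).

*Resources.* For a fixed block, the number of disagreements is a constant plus one term for each $(j,c)$. Each term depends only on the choices made for that pair. So an optimal node is found in polynomial time. The rule sends at most $m^2n_1n_2$ inputs.

A state of $\mathcal H$ consists of a kept node, the number of inputs read in that node, and a reference state. The node of level $0$ becomes a sink. Thus $\mathcal H$ has at most $m^2n_1o+1$ states. ∎

## E Proofs of Section 8

### Proof of Proposition 8.1

For the first part, let the SUL be $\mathcal T_b$ for a uniformly random $b$. An OQ reveals at most one value of $b$. After at most $2^{h-1}$ OQs, at least half of the values are still uniform, given everything the learner has seen. At each of the last $h$ positions, the learner therefore errs with probability at least $1/4$. Its expected error is at least $1/8$, whereas the guarantee bounds it by $\varepsilon+\zeta<1/8$. The argument also applies when the learner has references that do not depend on $b$.

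For the second part, take as references one checker of depth $h_1$ and all checkers of depth $h_2$. Then $o=2^{h_1}+1+2^{2^{h_2}}(2^{h_2}+1)$, so $\log o=\Theta(2^{h_2})$. The first checker has $d$ transitions from its tree into its sinks. Redirecting them to the roots of suitable checkers of depth $h_2$ yields the behaviour of any checker of depth $h$. The optimal error is thus zero for every $\mathcal T_b$. By the argument above, more than $2^{h-1}=d\,2^{h_2}/2=\Omega(d\log o)$ OQs are needed. ∎

### Proof of Proposition 8.2

Place $2^h$ independent examples on the leaves of a binary tree of depth $h$, with the fresh example on a uniformly random leaf $u$. The reference consists of this tree and two sinks, which output $0$ and $1$. The transitions of the tree output $0$, and those leaving a leaf lead to the $0$-sink.

The $j$-th set contains the transitions leaving the leaves whose example has $j$-th coordinate $1$. The SUL outputs $0$ for $h$ steps, and afterwards outputs the label of the leaf reached. Put $m=2h$.

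Any monotone disjunction is realised by at most $d$ guarded edits with output $1$ and the $1$-sink as target. The error of this patchwork is half the empirical error of the disjunction. Let $\mathrm{opt}$ be the least true error of a monotone disjunction. Run the assumed learner with accuracy and failure probability $\varepsilon/5$. If all labels were available, its expected error would be at most $\mathrm{opt}/2+2\varepsilon/5$.

Predict the fresh label as $\mathcal H(uz)$, where $z$ is a random word whose length is uniform in $\{1,\dots,h\}$. The position $u$ is independent of the labelled tree. So the prediction would be wrong with probability at most $\mathrm{opt}+4\varepsilon/5$.

We can simulate this run unless an OQ passes through $u$, in which case we guess. If the learner poses at most $q$ OQs, this happens with probability at most $q/2^h$. Since $o=2^{h+1}+1$, we have $q=\mathrm{poly}(d,h,1/\varepsilon)$. Hence some $h$ with $2^h=\mathrm{poly}(d,1/\varepsilon)$ satisfies $q/2^h\le\varepsilon/5$. For this $h$, the simulation takes polynomial time and errs with probability at most $\mathrm{opt}+\varepsilon$. ∎
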